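# Renormalized Mean Field Theory of the Restricted Boltzmann Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bethe approximation for a random restricted Boltzmann machine is expected to fail once its message passing equations become unstable. We prove that it survives at every coupling strength if tanh is replaced by a renormalized activation obtained from the Parisi equation. We assume independent centered Gaussian weights and fields, positive field variance, and a number of units of order $N\to\infty$. Then $k$ sweeps of message passing give the free energy of a single instance, up to an instance-independent constant, with error variance at most $(C/k+o(1))N$. The free energy itself has variance of order $N$. The messages also give the part of the gradients that is stable under small parameter noise. Under the same assumptions, the results cover deep Boltzmann machines, the Sherrington–Kirkpatrick model, and ground-state energies.

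---

The restricted Boltzmann machine (RBM) is a basic component of deep generative models [1]. Comparing two machines requires their partition functions, and training one requires the gradients of the log partition function. Huang and Toyoizumi [2] proposed to compute both by message passing. For Gaussian weights and fields they derived a Bethe free energy for single instances, tested it numerically, and identified a stability parameter $\lambda$ that signals its breakdown when $\lambda>1$. Related methods have since been used for training [3].

Beyond this instability, however, the weak-correlation assumption behind the Bethe approximation fails. Recent work identifies the free energy per unit at all temperatures [4–9], but that number is the same for all typical instances. What distinguishes one instance from another is a fluctuation of order $\sqrt N$. For the Sherrington–Kirkpatrick (SK) model in a field, the limiting law of this fluctuation is known [10]. Cluster expansions express the fluctuations through the couplings at high temperature, in zero or weak field [11,12]. At low temperature, the Parisi equation enters the generalized TAP free energy [13], and Sellke [14] uses message passing with a Parisi nonlinearity to locate the root of the tree of states. These last two works concern the leading order $N$. We know of no message passing formula that resolves the fluctuation in the glassy phase.

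Here we prove such a formula for the Gaussian ensemble. That *some* polynomial of bounded degree captures most of the fluctuation follows from the Gaussian Poincaré inequality [15]. Our result is that this polynomial can be taken to be a Bethe free energy, with one activation function per layer. Tree expansions of message passing are well known [16–18]. The new step is to show that the exact free energy has the same expansion, however strongly replica symmetry is broken. We do this by removing leaves, without describing the pure states.

We treat a family of models that contains the RBM. Binary units $\sigma_u=\pm1$ form layers $\Lambda_1,\dots,\Lambda_K$ with $|\Lambda_s|/N\to\alpha_s>0$. Fix $v>0$ and a symmetric matrix with entries $g_{ss'}\ge0$. Distinct units $u\in\Lambda_s$ and $u'\in\Lambda_{s'}$ are joined by an edge if $g_{ss'}>0$, with weight $w_{uu'}\sim\mathcal N(0,g_{ss'}/N)$. Each unit has a field $\phi_u$ with law $\gamma=\mathcal N(0,v)$. All weights and fields, called *parameters*, are independent. Put

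$$
\mathcal H(\sigma)=\sum_{\{u,u'\}}w_{uu'}\sigma_u\sigma_{u'}+\sum_u\phi_u\sigma_u,\qquad F=\frac1\beta\ln\sum_\sigma e^{\beta\mathcal H(\sigma)} .\tag{1}
$$

For $\beta=\infty$, put $F=\max\mathcal H$. The Gibbs average is $\langle\cdot\rangle$; at $\beta=\infty$ it is evaluation at the almost surely unique maximizer.

The RBM of [2] has $K=2$, $(\alpha_1,\alpha_2)=(1,\alpha)$, $g_{12}=g$, $g_{11}=g_{22}=0$ and $\beta=1$, and its free energy there is $-F$. A chain of layers is a deep Boltzmann machine, and $K=1$ is the SK model.

The activation is defined through the Parisi equation. Let $\beta<\infty$. A *path* is a bounded, nondecreasing, right-continuous map $q:[0,1)\to[0,\infty)$. Let $\zeta(\tau)$ be the Lebesgue measure of $\{q\le\tau\}$, and let $X_q(\tau,x)$ solve

$$
\partial_\tau X+\tfrac12\big(X''+\beta\zeta X'^2\big)=0,\qquad X=\beta^{-1}\ln2\cosh\beta x-\beta\tau/2\quad\text{for }\tau\ge\sup q,\tag{2}
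$$

where primes denote $x$-derivatives. Let $dY=\beta\zeta X'(\tau,Y)\,d\tau+dW$, with $W$ a Brownian motion and $Y_0=x$. Set $\pi_q(\xi,x)=\mathbb E\,X'(q(\xi),Y_{q(\xi)})^2$. For a field law $\nu$, define

$$
\Psi_\nu(q)=\int X_q(0,x)\,d\nu(x),\qquad p_{\nu,q}(\xi)=\int\pi_q(\xi,x)\,d\nu(x).
$$

The following facts are standard [6,19]. The function $X$ is even and convex in $x$, with $|X'|\le1$. The function $p_{\nu,q}$ is a path with values in $[0,1]$. The functional $\Psi_\nu$ is Lipschitz in $L^1$, with gradient $-\frac\beta2p_{\nu,q}$.

For one field law and two paths per layer, set

$$
\mathcal P_\nu(p,q)=\sum_s\alpha_s\Big[\Psi_{\nu_s}(q_s)+\frac\beta2\int p_sq_s\Big]+\frac\beta4\sum_{s,s'}g_{ss'}\alpha_s\alpha_{s'}\Big(1-\int p_sp_{s'}\Big).\tag{3}
$$

We use two known results, restated in this normalization.

**(A)** (Mourrat [4, Theorem 1.1], with the Hopf formula of Chen and Xia [5, Theorem 1.1].) Let the fields of layer $s$ be independent with an integrable law $\nu_s$, and suppose that every $\Psi_{\nu_s}$ is concave. Then, for any paths $p_s$ with values in $[0,1]$,
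$$\limsup_N\mathbb EF/N\le\sup_q\mathcal P_\nu(p,q).$$

To apply [4], give each layer its own coordinate of a vector spin, condition on the fields, and absorb them into the reference measure. By the law of large numbers, the cascade transform of that measure converges to $-\beta\sum_s\alpha_s\Psi_{\nu_s}$, up to a constant and a rescaling of $q$. Convexity of this limit is the hypothesis of the Hopf formula.

**(B)** (Chen and Mourrat [6], Chen [7], Chen, Issa and Mourrat [8].) For the Gaussian fields in (1), there are paths satisfying

$$
p_s^*=p_{\gamma,q_s^*},\qquad q_s^*=\sum_{s'}g_{ss'}\alpha_{s'}p^*_{s'}\tag{4}
$$

such that $\lim_N\mathbb EF/N=\mathcal P_\gamma(p^*,q^*)$. In those papers, a Gaussian field corresponds to a constant enrichment path. We need only the lower bound on $\liminf_N\mathbb EF/N$.

Put $b_s(x)=X'_{q_s^*}(0,x)$. This function is odd, nondecreasing and bounded by one. For $\beta=\infty$, let $b_s$ be its pointwise limit along a sequence $\beta\to\infty$, which exists by Helly's theorem. Lemma 3 will show that, almost everywhere, $b_s$ does not depend on these choices.

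Define Hermite polynomials by $\sum_jH_j(x;\rho)y^j/j!=e^{yx-y^2\rho/2}$. For $j\ge1$ and a fixed integer $k\geq1$, set

$$
\kappa_s(j)=v^{1-j}\!\int H_{j-1}(x;v)\,b_s(x)\,d\gamma(x),\qquad \Phi_s(x,\rho)=\sum_{j=1}^k\frac{\kappa_s(j)}{j!}H_j(x;\rho),\qquad f_s=\partial_x\Phi_s .\tag{5}
$$

The numbers $\kappa_s(j)$ depend neither on $N$ nor on the instance. A subscript $u$ on $\kappa$, $\Phi$ or $f$ refers to the layer of $u$.

The renormalized message passing equations are

$$
\begin{aligned}
x_{u\to u'}&=\phi_u+\sum_{z\ne u'}w_{uz}m_{z\to u},\qquad
\rho_{u\to u'}=v+\sum_{z\ne u'}(w_{uz}m_{z\to u})^2,\\
m_{u\to u'}&\leftarrow f_u(x_{u\to u'},\rho_{u\to u'}),
\end{aligned}\tag{6}
$$

where $z$ runs over the neighbors of $u$. Start from zero messages and make $k$ parallel sweeps. Let $x_u$ and $\rho_u$ be the same sums taken over all neighbors, and put $m_u=f_u(x_u,\rho_u)$. The renormalized Bethe free energy is

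$$
B_k=\sum_u\Phi_u(x_u,\rho_u)-\sum_{\{u,u'\}}w_{uu'}\,m_{u\to u'}\,m_{u'\to u}.\tag{7}
$$

Given the coefficients, it takes $O(k^2N^2)$ arithmetic operations to compute.

**Theorem 1.** *Fix $(\alpha_s)$, $(g_{ss'})$, $v>0$ and $\beta\in(0,\infty]$. Let $C_0=v\sum_s\alpha_s+\frac12\sum_{s,s'}g_{ss'}\alpha_s\alpha_{s'}$. For every $k\ge1$,*

$$
\lim_{N\to\infty}\frac{\operatorname{Var}(F-B_k)}N\le\frac{C_0}k,\qquad\text{whereas}\qquad\lim_{N\to\infty}\frac{\operatorname{Var}F}N=\Sigma^2>0 .\tag{8}
$$

*If a coefficient $\kappa_s(j)$ with $j\le k$ is replaced by $\tilde\kappa$, the first limit is at least $\alpha_sv^j(\tilde\kappa-\kappa_s(j))^2/j!$.*

Letting $k$ grow slowly with $N$ gives $F=B_k+\text{const}+o(\sqrt N)$ in $L^2$. The constant cancels when two instances of the ensemble are compared.

We now prove Theorem 1, and then turn to stability and gradients. The first three lemmas show that averages such as $\frac1N\sum_u\eta(\phi_u)\sigma_u$ concentrate. This is the only part of the proof that uses (A) and (B).

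Call $\nu$ *admissible* if it has a smooth even density that is nonincreasing on $[0,\infty)$ and is Gaussian outside a compact set. The next lemma extends to such fields a concavity property used for centered spins in [8]. Its comparison step follows an idea of Panchenko [20].

**Lemma 1.** *If $\nu$ is admissible, then $\Psi_\nu$ is concave.*

*Proof.* By continuity, it suffices to consider step paths with values $0<q_0<\dots<q_n$ on fixed intervals of lengths $\Delta_l$. Write $\pi_l(x)$ and $p_l$ for the values of $\pi_q$ and $p_{\nu,q}$ on the $l$th interval. The Hessian of $\Psi_\nu$ is $-\frac\beta2A$, where $A_{lj}=\Delta_l\,\partial p_l/\partial q_j$ is symmetric. It is enough to show that $A$ has nonpositive off-diagonal entries and nonnegative row sums.

Let $j>l$. Raising $q_j$ lowers $\zeta$ to some $\tilde\zeta$. Put $b=X'$, $\tilde b=\tilde X'$ and $D=b-\tilde b$. On $x\ge0$,

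$$
\partial_\tau D+\tfrac12D''+\beta\tilde\zeta(\tilde bD'+b'D)=-\beta(\zeta-\tilde\zeta)bb'\le0 .
$$

Also, $D$ vanishes at $x=0$ and for large $\tau$. The maximum principle gives $0\le\tilde b\le b$ on $x\ge0$.

The process $|Y|$ is a reflected Brownian motion with drift $\beta\zeta b(\tau,|Y|)$. It is therefore stochastically increasing in its drift and in its starting point. Since $b^2$ increases with $|x|$, raising $q_j$ lowers $\pi_l(x)$, and $\pi_l$ increases with $|x|$. The first fact gives $A_{lj}\le0$.

Adding $\delta$ to every $q_j$ convolves $\pi_l$ with $\mathcal N(0,\delta)$. Hence, writing $\nu$ also for the density,

$$
\sum_j\frac{\partial p_l}{\partial q_j}=\frac12\int\pi_l''\,\nu\,dx=-\frac12\int\pi_l'\,\nu'\,dx\ge0 .\qquad\square
$$

**Lemma 2.** *Let $F_\nu$ be the free energy when the fields of one layer $s$ have an admissible law $\nu$. Put $X_s(x)=\int_0^xb_s$. For every $\beta\in(0,\infty]$,*

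$$
\limsup_N\frac{\mathbb EF_\nu-\mathbb EF}N\le\alpha_s\int X_s\,d(\nu-\gamma).\tag{9}
$$

*Proof.* Let $\beta<\infty$. Apply (A) with $p_s=p_{\nu,q_s^*}$, and with $p_{s'}=p_{s'}^*$ for $s'\ne s$. The function $\mathcal P_\nu(p,\cdot)$ is concave by Lemma 1 and has zero gradient at $q^*$, so its supremum is attained there. By (4), the terms linear in $p_s-p_s^*$ cancel, leaving

$$
\mathcal P_\nu(p,q^*)-\mathcal P_\gamma(p^*,q^*)=\alpha_s\int X_s\,d(\nu-\gamma)-\frac\beta4g_{ss}\alpha_s^2\int(p_s-p_s^*)^2 .
$$

Together with (B), this proves (9). The free energies at $\beta$ and at $\infty$ differ by $O(N/\beta)$, so letting $\beta\to\infty$ gives the remaining case. ∎

**Lemma 3.** *For $\eta\in L^2(\gamma)$, put $R_\eta=|\Lambda_s|^{-1}\sum_{u\in\Lambda_s}\eta(\phi_u)\sigma_u$ and $L=\int\eta\,b_s\,d\gamma$. Then $\mathbb E\langle(R_\eta-L)^2\rangle\to0$.*

*Proof.* Since $\mathbb E\langle R_\eta^2\rangle\le\int\eta^2d\gamma$, we may assume that $\eta$ is smooth, compactly supported, and either even or odd.

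Let $\eta$ be even, so that $L=0$. For any signs $\varepsilon_u$, the map
$$(\sigma_u,\phi_u,w_{uu'})\mapsto(\varepsilon_u\sigma_u,\varepsilon_u\phi_u,\varepsilon_u\varepsilon_{u'}w_{uu'})$$
preserves the joint law of the parameters and a Gibbs sample. Averaging over the signs gives $\mathbb E\langle R_\eta^2\rangle=O(1/N)$.

Let $\eta$ be odd, and let $\nu_\epsilon$ be the law of $\phi+\epsilon\eta(\phi)$ with $\phi\sim\gamma$. For small $|\epsilon|$ its density is even, is $C^2$-close to that of $\gamma$, and agrees with it outside a fixed compact set. Thus $\nu_\epsilon$ is admissible. The density is also smooth in $\epsilon$, so $\int X_s\,d(\nu_\epsilon-\gamma)=\epsilon L+O(\epsilon^2)$.

Let $F_\epsilon$ be the free energy with these shifted fields. Both $F_\epsilon$ and $F$ are $O(\sqrt N)$-Lipschitz functions of standard Gaussians. By Lemma 2 and Gaussian concentration, there is $C>0$ such that, for each small $\epsilon\neq0$,

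$$
F_\epsilon-F\le|\Lambda_s|(\epsilon L+C\epsilon^2)
$$

with probability tending to one. For $\beta<\infty$ we have $\langle e^{\beta\epsilon|\Lambda_s|R_\eta}\rangle=e^{\beta(F_\epsilon-F)}$. The event $\epsilon(R_\eta-L)>2C\epsilon^2$ then has Gibbs probability at most $e^{-\beta C\epsilon^2|\Lambda_s|}$. For $\beta=\infty$, use $\epsilon|\Lambda_s|R_\eta\le F_\epsilon-F$ at the maximizer. Taking $\epsilon$ of both signs proves the claim, because $R_\eta$ is bounded. ∎

We next expand $F$ in Hermite polynomials. Let $\theta$ range over the parameters, with variances $v_\theta$. For a multi-index $\mathbf n=(n_\theta)$, put

$$H_{\mathbf n}=\prod_\theta H_{n_\theta}(\theta;v_\theta),\qquad \tilde H_{\mathbf n}=H_{\mathbf n}\Big/\prod_\theta v_\theta^{n_\theta}.$$

Then

$$
F-\mathbb EF=\sum_{\mathbf n\ne0}\frac{c(\mathbf n)}{\mathbf n!}H_{\mathbf n},\qquad c(\mathbf n)=\mathbb E[F\tilde H_{\mathbf n}].\tag{10}
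$$

If $n_\theta\ge1$, integration by parts gives $c(\mathbf n)=\mathbb E[\partial_\theta F\,\tilde H_{\mathbf n-\theta}]$, where $\mathbf n-\theta$ has $n_\theta$ lowered by one. Here $\partial_\theta F$ is $\langle\sigma_u\rangle$ or $\langle\sigma_u\sigma_{u'}\rangle$. Since $|\partial_\theta F|\le1$,

$$
\sum_{\mathbf n}|\mathbf n|\,\Big\|\frac{c(\mathbf n)}{\mathbf n!}H_{\mathbf n}\Big\|_2^2=\sum_\theta v_\theta\|\partial_\theta F\|_2^2\le(C_0+o(1))N.\tag{11}
$$

Draw $\mathbf n$ as a multigraph. The index of a weight is the multiplicity of its edge, and the index of a field is the *label* of its vertex. The *degree* $d_u$ of a vertex is its label plus the number of incident edges. Vertices of degree zero are omitted. Trees and forests have no multiple edges.

By symmetry, $c(\mathbf n)$ depends only on the *shape* $\Gamma$ of $\mathbf n$, meaning its isomorphism class with layers and labels preserved. If $\Gamma$ has $V$ vertices and $E$ edges, put $\chi=V-E$. The contribution of $\Gamma$ to $\operatorname{Var}F$ is of order $N^\chi c(\Gamma)^2$.

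We will use one elementary estimate. Pin $r$ vertices of a shape at given distinct units; pinned vertices may have degree zero. Let $U$ be the average of $\tilde H$ over all injective placements of the other vertices. There are of order $N^{V-r}$ placements. Each has squared norm $O(N^E)$ and is orthogonal to all but $O(1)$ of the others. Hence

$$
\|U\|_2^2=O(N^{r-\chi}).\tag{12}
$$

**Lemma 4.** *If $\Gamma$ is a tree, then $c(\Gamma)\to\prod_u\kappa_u(d_u)$. For every other shape, $N^{(\chi-1)/2}c(\Gamma)\to0$.*

*Proof.* Write $\hat c(\Gamma)=N^{(\chi-1)/2}c(\Gamma)$.

*Removing a leaf.* Let vertex $i$, in layer $s$ and with label $j$, have a single incident edge, leading to $i'$. Delete $i$ and call the result $\Gamma^-$. Let $\Gamma'$ be $\Gamma^-$ with the label of $i'$ raised by one. All three shapes have the same $\chi$, and the vertices of $\Gamma'$ have the same degrees as in $\Gamma$.

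Let $U_u$ be the average in (12) for $\Gamma^-$ with $i'$ pinned at $u$. Put $S=\operatorname{avg}_u\sigma_uU_u$. Then $\mathbb E\langle S^2\rangle=O(N^{1-\chi})$, and integration by parts in the field of $i'$ gives $c(\Gamma')=\mathbb E\langle S\rangle$.

For $c(\Gamma)$, integrate by parts in the weight of $\{i,i'\}$ and average over placements. With $\eta(x)=v^{-j}H_j(x;v)$, this gives

$$
c(\Gamma)=\mathbb E\langle R_\eta S\rangle+O(N^{-\chi/2}).
$$

The error comes from letting $i$ land on a unit already used by $\Gamma^-$. Those terms carry a factor $1/N$ and involve at most two pinned vertices. By (12) they are $O(N^{-1}N^{(2-\chi)/2})$.

By Lemma 3 and (5), $R_\eta$ concentrates at $\kappa_s(j+1)$. The Cauchy–Schwarz inequality therefore gives

$$
\hat c(\Gamma)=\kappa_s(j+1)\,\hat c(\Gamma')+o(1).\tag{13}
$$

*Removing an isolated vertex.* Let $i$ be isolated, with label $j+1$, and take the same $\eta$. If $\Gamma=\{i\}$, then $c(\Gamma)=\mathbb E\langle R_\eta\rangle\to\kappa_s(j+1)$.

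Otherwise, let $U$ be the unpinned average for $\Gamma-i$. It has mean zero and $\|U\|_2^2=O(N^{1-\chi})$. Integrating by parts in the field of $i$, and bounding collisions as before, gives

$$c(\Gamma)=\mathbb E[\langle R_\eta\rangle U]+O(N^{-\chi/2}).$$

Lemma 3 then gives $\hat c(\Gamma)\to0$. Repeated use of (13) reduces any component of a forest to one vertex, so the lemma holds for all forests.

*Cycles.* Otherwise, $\Gamma$ has an edge $\{i,i'\}$ whose ends stay connected when one copy of that edge is deleted. Let $\hat U_{uu'}$ be $N^{(\chi-1)/2}$ times the average in (12) for the remaining shape, with $i,i'$ pinned at $u,u'$. Set $\hat U_{uu}=0$. By (12) and Gaussian hypercontractivity, $\hat U_{uu'}$ has bounded fourth moment. Integration by parts and two applications of Cauchy–Schwarz give

$$
|\hat c(\Gamma)|^4\le C\operatorname*{avg}_{u_1,\dots,u_4}\mathbb E\big[\hat U_{u_1u_2}\hat U_{u_3u_2}\hat U_{u_3u_4}\hat U_{u_1u_4}\big].
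$$

Quadruples with a repeated unit contribute $O(1/N)$. For distinct units, the expectation is $O(N^{-2(V-2)})$ times a sum of bounded terms, indexed by four placements.

A term vanishes unless every parameter that it uses occurs in at least two placements. A nonzero term thus uses at most $2(V-2)$ units besides $u_1,\dots,u_4$. Equality requires that each such unit belong to exactly two placements, and that no unpinned vertex land on $u_1,\dots,u_4$.

Suppose equality holds, and follow a simple path from $u_1$ to $u_2$ in the first placement. Each edge is shared with another placement. Consecutive edges are shared with the same one, since their common vertex lies in only two placements. That other placement contains both $u_1$ and $u_2$, necessarily as its pinned vertices. This is impossible, because the four pinned pairs differ.

Hence there are $O(N^{2(V-2)-1})$ nonzero terms, and $\hat c(\Gamma)\to0$. ∎

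For a tree $\mathbf n$, define

$$t(\mathbf n)=\frac{H_{\mathbf n}}{\mathbf n!}\prod_u\kappa_u(d_u).$$

Let $\mathcal S_k$ be the set of trees with radius at most $k$ and all degrees at most $k$. It contains finitely many shapes.

**Lemma 5.** *For any choice of the coefficients $\kappa$, $\operatorname{Var}\big(B_k-\sum_{\mathbf n\in\mathcal S_k}t(\mathbf n)\big)=O(1)$.*

*Proof.* Put $y_z=w_{uz}m_{z\to u}$. The generating function of the Hermite polynomials factorizes over the terms of $x$ and $\rho$, so

$$
\frac{H_j(x;\rho)}{j!}=\sum_{n+\sum_z\mu_z=j}\frac{H_n(\phi_u;v)}{n!}\prod_z\frac{H_{\mu_z}(1;1)}{\mu_z!}\,y_z^{\mu_z}.
$$

Here $H_0(1;1)=H_1(1;1)=1$ and $H_2(1;1)=0$. Expanding (6) recursively writes each term of (7) as a sum over maps from bounded rooted trees to the units. A child never has the same image as its grandparent, and siblings that share an image occur in groups of at least three. In an edge term, each end of the root edge acts as the parent of the other.

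Consider first the injective maps. A tree $\mathbf n$ with degrees at most $k$ contributes $t(\mathbf n)$ to the vertex sum once for each vertex of eccentricity at most $k$. It contributes $t(\mathbf n)$ to the edge sum once for each edge joining two such vertices. These vertices form an intersection of balls in a tree, so they span a subtree or the empty set. A subtree has one more vertex than it has edges. The injective maps therefore contribute exactly $\sum_{\mathcal S_k}t(\mathbf n)$.

Group the other maps by which vertices they identify. There are finitely many groups. Each is a constant multiple of

$$
\sum_{\text{placements of }G}\ \prod_ew_e^{\mu_e}\prod_uP_u(\phi_u),
$$

where $G$ is a connected simple graph with $V$ vertices and the $P_u$ are fixed polynomials. Either some $\mu_e\ge3$, or $G$ contains a cycle. Indeed, a map without repeated siblings sends paths to nonbacktracking walks, so if it is not injective its image contains a cycle. In both cases $\sum_e\mu_e\ge V$.

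Expand each factor in Hermite polynomials. For a resulting term, let $J$ be the set of vertices touched by a nonconstant factor. Terms with $J$ empty are deterministic. Otherwise the squared norm of the term is of order at most

$$
N^{\,2(V-|J|)+|J|-\sum_e\mu_e}.\tag{14}
$$

By connectivity, at least $V-|J|$ edges have an end outside $J$. Each of them carries a constant factor, so it has $\mu_e\ge2$. Counting these additional powers together with the cycle or the triple edge gives $\sum_e\mu_e\ge V+(V-|J|)$. The exponent in (14) is therefore at most zero. ∎

*Proof of Theorem 1.* For a tree shape $T$, let $\omega(T)=\lim_NN^{-1}\sum\|t(\mathbf n)\|_2^2$, the sum being over $\mathbf n$ of shape $T$. By (11), terms of (10) with $|\mathbf n|>d$ contribute at most $(C_0+o(1))N/d$ to the variance. Apply Lemma 4 to the finitely many shapes with $|\mathbf n|\le d$, and then let $d\to\infty$. With Lemma 5, this gives

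$$
\frac{\operatorname{Var}F}N\to\sum_T\omega(T)=:\Sigma^2,\qquad\frac{\operatorname{Var}(F-B_k)}N\to\sum_{T\notin\mathcal S_k}\omega(T).
$$

Every tree outside $\mathcal S_k$ has $|\mathbf n|>k$, so (11) bounds the last sum by $C_0/k$. For a changed coefficient, the single vertex with label $j$ gives the stated lower bound.

Finally, $\Sigma^2\ge\alpha_sv^2\kappa_s(2)^2/2$, and $\kappa_s(2)>0$ unless $b_s=0$ almost everywhere. In that case the right side of (9) would vanish for every centered Gaussian $\nu$. This is impossible, because aligning the spins of layer $s$ with their fields gives $\mathbb EF_\nu\ge|\Lambda_s|\int|x|\,d\nu$, which is arbitrarily large per unit. ∎

We now show that the renormalization removes the instability found in [2]. Put

$$Q_s(r)=\sum_{j\ge0}\kappa_s(j+1)^2\,\frac{r^j}{j!}.$$

**Theorem 2.** *Under the assumptions of Theorem 1, the equations*

$$
a_s=Q_s(r_s),\qquad r_s=v+\sum_{s'}g_{ss'}\alpha_{s'}a_{s'}\tag{15}
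$$

*have a least nonnegative solution. It satisfies $a_s\le1$, and*

$$
\Sigma^2=\sum_s\alpha_s\int_0^{r_s}Q_s(r)\,dr-\frac12\sum_{s,s'}g_{ss'}\alpha_s\alpha_{s'}a_sa_{s'} .
$$

*For $\beta<\infty$, the untruncated activation $f_s(\cdot,r_s)$ equals $X'_{q_s^*}(r_s-v,\cdot)$. For the RBM,*

$$
\lambda:=g^2\alpha\,Q_1'(r_1)\,Q_2'(r_2)\le1 .
$$

*Proof.* Fix $u\in\Lambda_s$. Sum the large-$N$ limits of the squared norms of the terms $\partial t(\mathbf n)/\partial\phi_u$, shape by shape, over trees of height less than $\ell$ from $u$. Call the result $a_s^{(\ell)}$. Splitting a tree at its root gives

$$a_s^{(\ell+1)}=Q_s\Big(v+\sum_{s'}g_{ss'}\alpha_{s'}a_{s'}^{(\ell)}\Big),\qquad a^{(0)}=0.$$

By Lemma 4 these terms are asymptotically Hermite components of $\langle\sigma_u\rangle$, so Bessel's inequality gives $a_s^{(\ell)}\le1$. The sequence therefore increases to the least solution of (15).

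The same splitting shows that the first sum in the formula for $\Sigma^2$ counts each $\omega(T)$ once per vertex. The second counts it once per edge. Their difference is $\Sigma^2$.

For $\tau\le q_s^*(0)$, equation (2) is the backward heat equation. The Hermite expansion of $X'_{q_s^*}(\tau,\cdot)$ under $\mathcal N(0,v+\tau)$ is thus $\sum_j\kappa_s(j+1)H_j(\cdot\,;v+\tau)/j!$. By Parseval's identity and (4), $p^*(0)$ solves (15). Hence $r_s-v\le q_s^*(0)$, which identifies the activation.

For the RBM, $a_1$ is the least fixed point of $G(a)=Q_1(v+g\alpha Q_2(v+ga))$. Since $G(0)>0$, we have $G(a)>a$ on $[0,a_1)$. The left derivative of $G$ at $a_1$, which is $\lambda$, is therefore at most one. ∎

Here $Q_s'(r_s)$ is the Gaussian mean square of the slope of the activation. When the activation is tanh, $\lambda$ is the large-$N$ form of the stability parameter of [2].

Suppose that $q^*$ is constant and that this replica-symmetric solution satisfies that stability criterion. Strict convexity of $G$ then gives $a=p^*$, and the activation is tanh. Conversely, if every replica-symmetric solution is unstable, Theorem 2 forces the activation to differ from tanh.

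Learning requires the gradients $\langle\sigma_u\rangle$ and $\langle\sigma_u\sigma_{u'}\rangle$. In the glassy phase we do not claim that message passing gives them exactly. It does give their stable part.

Let $\Pi_d$ be the best $L^2$ approximation by a polynomial of degree at most $d$ in the parameters. Let $P_\delta$ average over the perturbation $\theta\mapsto e^{-\delta}\theta+\sqrt{1-e^{-2\delta}}\,\theta'$ of all parameters, where $\theta'$ is an independent copy.

**Theorem 3.** *Under the assumptions of Theorem 1, let $(\mathcal G,\hat{\mathcal G})$ be either $(\langle\sigma_u\rangle,\,m_u)$ or, for an edge, $(\langle\sigma_u\sigma_{u'}\rangle,\,m_{u\to u'}m_{u'\to u})$. Then*

$$
\lim_{d\to\infty}\limsup_{k\to\infty}\limsup_{N\to\infty}\|\Pi_d\mathcal G-\hat{\mathcal G}\|_2=0,\qquad
\lim_{\delta\downarrow0}\limsup_{k\to\infty}\limsup_{N\to\infty}\|P_\delta\mathcal G-\hat{\mathcal G}\|_2=0 .
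$$

*Proof.* Write $\mathcal G=\partial_\theta F$. By Lemma 4,

$$D=\Pi_{d+1}(F-\mathbb EF)-\sum_{|\mathbf n|\le d+1}t(\mathbf n)$$

has squared norm $o(N)$. Thus $\sum_\theta v_\theta\|\partial_\theta D\|_2^2\le(d+1)\|D\|_2^2=o(N)$. Each symmetry class of parameters has total variance of order $N$, so $\|\partial_\theta D\|_2\to0$. It follows that, in $L^2$,

$$\Pi_d\mathcal G=\sum_{|\mathbf n|\le d+1}\partial_\theta t(\mathbf n)+o(1).$$

Next, repeat the proof of Lemma 5 with the root vertex or root edge pinned and included in $J$. Pinning a vertex lowers the exponent in (14) by one. So does pinning an edge and dividing by its weight. Therefore $\hat{\mathcal G}$ is also a partial sum of the terms $\partial_\theta t(\mathbf n)$, up to $O(N^{-1/2})$ in $L^2$. These partial sums exhaust all shapes as $k\to\infty$.

The terms are orthogonal, and their limiting squared norms sum to $a_s$ or $a_sa_{s'}$. Let $e_d$ be the tail of this sum over $|\mathbf n|>d+1$. Since $e_d\to0$, the first claim follows.

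The operator $P_\delta$ multiplies terms of degree $j$ by $e^{-j\delta}$, and $\|\mathcal G\|_2\le1$. For every $d'>d$,

$$\limsup_N\|P_\delta\mathcal G-\Pi_d\mathcal G\|_2^2\le(1-e^{-d\delta})^2+e_d+e^{-2d'\delta}.$$

Letting $d'\to\infty$, then $\delta\downarrow0$, then $d\to\infty$ proves the second claim. ∎

In conclusion, for Boltzmann machines with independent centered Gaussian weights and nondegenerate centered Gaussian fields, the instance-dependent part of the free energy is a Bethe free energy at every temperature, to leading order. At this order, replica symmetry breaking changes only the activation function. The same messages are asymptotically the best bounded-degree polynomial predictors of the gradients.

Three limitations remain. We do not determine the constant $\mathbb EF$ to accuracy $o(\sqrt N)$. The limit in $N$ is taken at fixed $k$, with no rate. Finally, the proof uses the independence of the weights, so it does not cover the correlated weights produced by training.
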